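# UNDECIDABILITY OF CONVERGENCE OVER THE FULL STEP SIZE RANGE FOR MULTISTEP GRADIENT METHODS IN HILBERT SPACES WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear multistep methods with constant rational coefficients which evaluate one gradient per step. We prove that no algorithm decides whether such a method converges for every strongly convex function with an $\alpha$-inverse-strongly monotone gradient and every step size $\lambda\in(0,2\alpha)$. This holds already for a fixed one-parameter family of methods, all of which converge on quadratic functions throughout this range. According to the outcome of a halting problem, the method either converges linearly in every real Hilbert space or has a nonconstant periodic orbit in some finite-dimensional space. As applications, we obtain the corresponding result for multistep proximal methods, and we show that it is undecidable whether the Zames–Falb test for a single-input single-output system succeeds up to the linear stability limit.

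**AMS Subject Classification:** 47J25, 47H05, 90C25, 03D35, 93D10.

**Key Words:** inverse-strongly monotone mapping, multistep method, undecidability, periodic orbit, Zames–Falb multiplier

## 1. Introduction

Let $H$ be a real Hilbert space and let $P_C$ be the metric projection onto a nonempty closed convex set $C\subset H$. A mapping $A$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$$
on its domain. The general system of variational inequalities of Ceng, Wang and Yao [4] is equivalent to the fixed point problem for
$$G=P_C(I-\lambda A)P_C(I-\mu B).$$
Imnang [9] combined this problem with a mixed equilibrium problem and a finite family of nonexpansive mappings. Under the hypotheses of [4, 9], the proposed methods converge strongly on the whole range $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$, where $\alpha,\beta$ are the constants of $A,B$.

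Each new method of this kind needs its own proof, especially when inertial terms are added. One would like a general criterion which tells from the coefficients whether a method converges on the whole range. We show that no effective criterion exists, even when $C=H$, $B=0$, and $A$ is the gradient of a strongly convex function.

We consider the methods
$$x_n=\sum_{i=1}^r a_ix_{n-i}-\lambda\sum_{i=1}^r b_iAx_{n-i},\qquad n\ge r,\qquad \sum_{i=1}^ra_i=1. \tag{1.1}$$
They need one new value of $A$ per step. They include the gradient method, the heavy ball method and Nesterov's method with constant momentum.

Call $(H,A,\lambda)$ *admissible* if $A=\nabla f$ for a strongly convex function $f:H\to\mathbb R$, $A$ is $\alpha$-inverse-strongly monotone, and $\lambda\in(0,2\alpha)$. Call (1.1) *universally convergent* if $\{x_n\}$ converges to the zero of $A$ for all admissible triples and all starting points.

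Much work has gone into automating the analysis of (1.1). Drori and Teboulle [6] and Taylor, Hendrickx and Glineur [18] expressed the worst case of finitely many steps by semidefinite programming. Lessard, Recht and Packard [12] obtained convergence proofs from the multipliers of O'Shea [16] and Zames and Falb [19]. Goujaud, Dieuleveut and Taylor [7] automated the search for periodic orbits. Kharitenko and Scherer [11] showed that the multiplier test is exact when the dimension is unrestricted; it is not exact in dimension one [10].

Stability questions are known to be undecidable for switched linear systems [3] and for systems with a prescribed saturation in many coordinates [2]. In (1.1) there is no switching and the nonlinearity is not prescribed. It ranges over a convex class and enters through a single channel.

In this paper we construct one family of methods (1.1), depending polynomially on a parameter $\omega$, which is universally convergent at $\omega=2^{-j}$ exactly when a given machine does not halt on input $j$. The proof has two main parts. First, a computation is encoded by an infinite system of linear inequalities. Second, this system is encoded exactly in the phase of one rational function. The theorem concerns the open range of step sizes, with no bound on the dimension or the condition number. We make no claim about a single class with fixed strong convexity and smoothness constants and a fixed step size.

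## 2. Preliminaries

We write $\mathbb T$ for the unit circle and $s^+=\max\{s,0\}$. Integrals over $\mathbb T$ use normalized arc length.

**Lemma 2.1.** ([15]) *For every recursively enumerable set $\mathcal K\subset\mathbb N$ there is a machine with finitely many counters, using increments, decrements and zero tests, which halts from the counter values $(j,0,\dots,0)$ if and only if $j\in\mathcal K$.*

**Lemma 2.2.** ([1, Chapter 18]) *If $F:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, then $\nabla F$ is $1/L$-inverse-strongly monotone and*
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac1{2L}\|\nabla F(x)-\nabla F(y)\|^2 .$$

**Lemma 2.3.** (Lévy–Raikov, [13, Chapter 7]) *Let $(h_k)_{k\in\mathbb Z}$ be nonnegative and summable. If $\sum_kh_ke^{\mathrm ik\theta}$ agrees with an analytic function near $\theta=0$, then $h_k$ decays exponentially as $|k|\to\infty$.*

With (1.1) we associate
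$$P(\zeta)=1-\sum_i a_i\zeta^i,\qquad R(\zeta)=P(\zeta)+2\sum_i b_i\zeta^i,\qquad \Gamma=\frac{R-P}{R+P}.$$
Any real polynomials with $P(0)=R(0)=1$ and $P(1)=0$ arise in this way. Put $T=I-\lambda A$, and let $\zeta$ act on sequences as the delay $(\zeta x)_n=x_{n-1}$. Then (1.1) reads
$$(P+R)x=(R-P)Tx. \tag{2.1}$$
For an admissible triple, $T$ is a gradient. It is also a strict contraction, since
$$\|Tx-Ty\|^2\le\|x-y\|^2-\lambda(2-\lambda/\alpha)\langle Ax-Ay,x-y\rangle .$$

A *multiplier* is a function on $\mathbb T$ of the form
$$M(\zeta)=1-\sum_{k\in\mathbb Z\setminus\{0\}}h_k\zeta^k,\qquad h_k\ge0,\quad \sum_kh_k\le1 .$$
For $0<q\le1$, put $G_q=(1+q\Gamma)(1-q\overline\Gamma)$.

The next two lemmas are versions of known results, which we prove in the form needed here. The first is the multiplier theorem [16, 19], with the homotopy argument of [14]. For the duality in the second, compare [11, 20]; squared distances to polytopes were used to produce cycles in [8].

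**Lemma 2.4.** *Suppose that $P+R$ has no zero in the closed unit disc, $0<q<1$, and $\operatorname{Re}(MG_q)>0$ on $\mathbb T$ for some multiplier $M$. If $T$ is a $q$-Lipschitz gradient, then every orbit of (1.1) converges linearly to the fixed point of $T$.*

*Proof.* We may assume that $T0=0$. For $s\in[0,1]$, put $\eta(x)=qx-sTx$ and $\xi(x)=qx+sTx$. Then $\eta=\nabla F$ is $2q$-Lipschitz, with $F$ convex and $F(0)=0$. Lemma 2.2 gives
$$\langle\eta(x),\xi(x)-\xi(y)\rangle\ge V(x)-V(y),\qquad V=2qF-\tfrac12\|\eta\|^2 .$$
Also $\langle\eta(x),\xi(x)\rangle\ge0$ and $V(x)=O(\|x\|^2)$. Summation shows that $\langle\eta(x),M\xi(x)\rangle_{\ell^2}\ge0$ for every $x\in\ell^2(\mathbb N;H)$, extended by zero to negative indices.

Put $\nu=sTx$ and $e=x-\Gamma\nu$. Then
$$\eta(x)=qe-(1-q\Gamma)\nu,\qquad \xi(x)=qe+(1+q\Gamma)\nu .$$
Parseval's identity gives $\|\nu\|^2\le C\|e\|(\|\nu\|+\|e\|)$. Hence
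$$\|x\|\le C'\|x-s\Gamma Tx\|\qquad(x\in\ell^2), \tag{2.2}$$
with $C'$ independent of $s$.

Since $\Gamma(0)=0$, the map $I-s\Gamma T$ has a causal inverse on the space of all sequences. Call $s$ good if this inverse preserves $\ell^2$. For good $s$, causality extends (2.2) to all sequences, with both norms restricted to any initial interval. It follows that $s'$ is good whenever $C'|s'-s|\,\|\Gamma\|_\infty\le\frac12$. As $0$ is good, so is $1$.

For an orbit, (2.1) shows that $\|x-\Gamma Tx\|$ is bounded by a constant times the norm of the starting points. By time invariance,
$$\sum_{k\ge n}\|x_k\|^2\le C''\sum_{k=n}^{n+r-1}\|x_k\|^2\qquad(n\ge0).$$
Thus the tails decrease geometrically. □

**Lemma 2.5.** *Suppose that no multiplier satisfies*
$$\operatorname{Re}(MR\overline P)\ge0\quad\text{on }\mathbb T. \tag{2.3}$$
*Then there are $q\in(0,1)$ and a polytope $C$ in some $\mathbb R^\ell$ such that (1.1) has a nonconstant periodic orbit for*
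$$\lambda=1,\qquad A=\nabla f,\qquad f(x)=\tfrac{1-q}2\|x\|^2+q\operatorname{dist}(x,C)^2 . \tag{2.4}$$
*This triple is admissible.*

*Proof.* For each multiplier there is an even nonnegative trigonometric polynomial $\mu$ with $\int\operatorname{Re}(MR\overline P)\mu<0$. This integral depends affinely on finitely many $h_k$. The set of multipliers is convex, and it is compact under coefficientwise convergence. So finitely many $\mu$ suffice, and by separation in a finite-dimensional space one convex combination of them works for all multipliers. By the Fejér–Riesz theorem it equals $|u|^2$ for a real polynomial $u$.

Put
$$P_q=(1+q)P+(1-q)R,\qquad R_q=(1-q)P+(1+q)R,\qquad c_q(k)=\int\zeta^kR_q\overline{P_q}\,|u|^2 .$$
The multipliers $1$ and $1-\zeta^k$ give $c_1(0)<0$ and $c_1(0)<c_1(k)$ for $k\ne0$. The sequences $c_q$ are supported in a fixed finite set, so these inequalities persist for some $q<1$.

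Let $(e_n)$ be the standard basis of $\mathbb R^\ell$, indexed periodically, with $\ell$ large. Put $\xi=R_qu\,e$ and $\eta=-P_qu\,e$. Then
$$\langle\eta_n,\xi_{n-k}-\xi_n\rangle=c_q(0)-c_q(k)<0\qquad(0<|k|\le\ell/2).$$
So the $\xi_n$ are distinct within a period, and $x_n=\xi_n+\eta_n$ satisfies $P_Cx_n=\xi_n$ for $C=\operatorname{conv}\{\xi_n\}$. For (2.4) we have $T=q(2P_C-I)$, so $Tx=q(\xi-\eta)$. Equation (2.1) becomes $P_q\xi+R_q\eta=0$, which holds. Finally, $A$ is $(1+q)$-Lipschitz, so we may take $\alpha=1/(1+q)>\frac12$. □

## 3. Main Results

We first encode a computation by linear inequalities. The simulation of machines by piecewise linear recurrences is classical [17], as is the evaluation of finite circuits by linear programs [5]. To force an infinite recurrence exactly, we combine a discounted linear program with its dual.

**Lemma 3.1.** *Let $\mathcal K\subset\mathbb N$ be recursively enumerable. There are integers $m>d\ge1$ and functions $K_{il}(w)$, $g_i(w)$, for $1\le i\le m$ and $1\le l\le d$, with $K_{il}$ and $(1-w/2)g_i$ in $\mathbb Q[\omega,w]$, for which the system*
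$$g_i+\sum_{l=1}^dK_{il}y_l\quad\text{has nonnegative coefficients},\qquad 1\le i\le m, \tag{3.1}$$
*has the following properties. Here $g_i$ is expanded as a power series in $w$.*

*(L1) $K_{il}=\delta_{il}$ for $i\le d$, $\sum_iK_{il}=0$, and $\sum_ig_i=S:=C_0/(1-w/2)$ with a rational $C_0>0$. Also $g_i(1)>0$ for $\omega\in[0,1]$.*

*(L2) If $\omega=2^{-j}$ with $j\in\mathcal K$, then no real Laurent series $y_l$ satisfy (3.1).*

*(L3) If $\omega=2^{-j}$ with $j\notin\mathcal K$, then (3.1) has a solution in power series $y_l$ whose $k$-th coefficients are $O(2^{-k})$, uniformly in $j$, and which vanish to order at least $7$ at $w=\pm1$.*

*Proof.* Take the machine of Lemma 2.1, and let it idle after halting. Represent its current instruction by indicator bits and a counter value $k$ by $2^{-k}$. The zero test of a stored number $s$ is $(2s-1)^+$. The product of a bit $b$ and a number $s\in[0,1]$ is $(b+s-1)^+$.

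Thus one machine step is a fixed list of positive parts of rational affine expressions, with all values in $[0,1]$. Listing these values in order, we get a recurrence
$$x_i=\big(c_i+(Lx)_i\big)^+,\qquad i\ge0. \tag{3.2}$$
Here $L$ is strictly lower triangular and banded, and $L,c$ are eventually periodic. The input occurs only as one initial entry $\omega=2^{-j}$ of $c$. The machine halts if and only if $x_i\ne0$ for some $i$ in a fixed arithmetic progression $\mathcal I$.

Choose a rational $\vartheta\in(0,1)$ with $\sum_i\vartheta^{i-k}|L_{ik}|\le\frac14$ for all $k$. Put $(L'u)_k=\sum_i\vartheta^{i-k}L_{ik}u_i$. For a large integer $C$, consider the linear system
$$\begin{gathered}
0\le x\le1,\qquad x\ge c+Lx,\qquad x_i=0\ \ (i\in\mathcal I),\\
0\le u\le2,\qquad u\le1+L'u,\\
s_i=x_i-c_iu_i+\vartheta s_{i+1},\qquad |s_i|\le C,\qquad s_0\le0 .
\end{gathered}\tag{3.3}$$
For bounded sequences, the recurrence for $s$ gives
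$$s_0=\sum_i\vartheta^i\Big[x_i\,(1+L'u-u)_i+u_i\,(x-c-Lx)_i\Big]. \tag{3.4}$$
For a solution of (3.3), all products in (3.4) are nonnegative, so they all vanish. Since $u_i+(1+L'u-u)_i\ge\frac12$, either $x_i=0$ or $x_i=c_i+(Lx)_i$. Thus (3.2) holds, and the machine does not halt.

Conversely, let $x$ be a nonhalting computation, and let $D$ be multiplication by the indicator of $\{i:x_i>0\}$. The map $u\mapsto D(1+L'u)$ is a contraction of $[0,2]^{\mathbb N}$ in the supremum norm. Its fixed point makes (3.4) zero and yields a solution of (3.3).

Cut the three sequences into blocks whose length is a period, and number the blocks $14,15,\dots$. Then (3.3) is a system for $d$ bounded sequences $\tilde y_l(k)$, $k\ge14$. It consists of finitely many inequalities with constant coefficients in $\tilde y(k),\tilde y(k-1),\dots$, each imposed for one $k$ or for all $k$ beyond some value.

Substitute $y_l(k)=2^{-k}\tilde y_l(k)$. Each inequality now says that the $k$-th coefficient of an expression (3.1) is nonnegative. This defines the $k$-th coefficient of $g_i$ wherever the inequality is imposed. At every other $k\ge0$, define it to be $C_12^{-k}$. Put first $d$ further rows with $K_{il}=\delta_{il}$ and $g_i=C_1/(1-w/2)$. Add a last row so that the sums in (L1) hold. Any solution of (3.1) solves (3.3), which proves (L2).

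Given a solution of (3.3), Hermite interpolation determines coefficients $y_l(0),\dots,y_l(13)$ for which $y_l$ vanishes to order $7$ at $\pm1$. They are bounded independently of $j$, and they occur in none of the original inequalities. If $C_1$ and then $C_0$ are large, all added inequalities hold and all $g_i(1)$ are positive. □

**Theorem 3.2.** *Let $\mathcal K\subset\mathbb N$ be recursively enumerable. There are an integer $r$ and polynomials $a_i,b_i\in\mathbb Q[\omega]$, $1\le i\le r$, with $\sum_ia_i=1$, such that (1.1) has the following properties.*

*(i) For every $\omega\in[0,1]$, it converges for every admissible triple with $f$ quadratic.*

*(ii) If $\omega=2^{-j}$ and $j\notin\mathcal K$, then it converges linearly to the zero of $A$ for every admissible triple and all starting points.*

*(iii) If $\omega=2^{-j}$ and $j\in\mathcal K$, then it has a nonconstant periodic orbit for a finite-dimensional admissible triple of the form (2.4).*

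*In particular, universal convergence of methods (1.1) with rational coefficients is undecidable. This remains true if $H$ is restricted to finite-dimensional spaces.*

*Proof.* We construct $P,R$ so that a multiplier satisfying (2.3) exists exactly when (3.1) is solvable. Sign changes at roots of unity will confine the coefficients of the multiplier to prescribed residue classes. An equality on short arcs will then force $m$ of these classes to carry the left-hand sides of (3.1).

**Step 1. The method.** Take the data of Lemma 3.1. Put $p_1=2m+3$, $p_2=2d+5$ and $N=24p_1p_2$. Throughout, we use the variables
$$z=\zeta^2,\qquad t=z^{p_1},\qquad v=t^{p_2},\qquad w=v^{24}=z^N,\qquad u=\zeta^{p_1p_2},$$
so that $u^2=v$. We choose positive rationals $\sigma,\varepsilon,\tau,c$ in this order, each sufficiently small in terms of its predecessors. All estimates below are uniform in $\omega\in[0,1]$ and in the solutions from (L3). Hence one choice serves for every $\omega$.

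Define
$$Q=(1+v)^6\sum_{l=1}^{p_2-1}t^l,\qquad J=Q\sum_{i=0}^{m+1}z^i,$$
$$E_0=1+\tau(1-w)t^{d+1},\qquad E_l=\tau(1-w)t^l\quad(1\le l\le d),$$
and
$$M_*=E_0-\gamma(1+w)J-\varepsilon\sum_{i=1}^mz^i\Big(g_i(w)E_0+\sum_{l=1}^dK_{il}(w)E_l\Big). \tag{3.5}$$
The rational $\gamma>0$ is given by $2\gamma J(1)+\varepsilon S(1)=1$, so that $M_*$ vanishes at $z=1$. Finally, put
$$\Psi=1+\sigma v^{21}(1+v)^6,\qquad W=\Psi M_* .$$
On $\mathbb T$ we have
$$\Psi=1+\sigma w|1+v|^6. \tag{3.6}$$

As functions of $z$, both $M_*$ and $W$ are small $C^2$ perturbations of
$$M^0=1-\frac{(1+w)J}{2J(1)} .$$
The polynomial $1-M^0$ has nonnegative coefficients with sum one, and two consecutive coefficients are positive. Hence $\operatorname{Re}M^0\ge c_0|1-z|^2$ on $\mathbb T$ for some $c_0>0$, and $(M^0)'(1)<0$. The real parts of the perturbations are even in $\arg z$ and vanish at $z=1$. Therefore $M_*$ and $W$ have positive real part on the closed disc except at $z=1$, where each has a simple zero with negative derivative.

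Define the method by
$$R=(1+w)(1-w/2),\qquad P=(1-w/2)\,W\,\frac{1-w}{1+v}\,(1+2cu+u^2).$$
These are polynomials in $\mathbb Q[\omega,\zeta]$, with $P(0)=R(0)=1$ and $P(\pm1)=0$. We have $R/P=Z/W$, where
$$Z=\frac{1+w}{1-w}\cdot\frac{1+u^2}{1+2cu+u^2}.$$
As a function of $u$, $Z$ has $48$ simple poles $u_k\in\mathbb T$ and is imaginary on $\mathbb T$. Since $Z(0)=1$,
$$Z=\sum_k\kappa_k\frac{u_k+u}{u_k-u}$$
with real $\kappa_k$. These equal $1/48$ when $c=0$, so they are positive for small $c$. Thus $\operatorname{Re}Z\ge0$ on the closed disc away from the poles.

The polynomials $P,R$ have no common zero in the closed disc, since $R$ vanishes there only where $w=-1$. Where neither vanishes, $Z/W$ cannot be a negative real number. Consequently,
$$(1-s)P+sR\ \text{ has no zero in the closed disc},\qquad 0<s<1. \tag{3.7}$$
For $\lambda A=2sI$, the recurrence (1.1) is $((1-s)P+sR)x=0$. For an admissible quadratic, the linear part of $\lambda A$ has compact spectrum in $(0,2)$. So (i) follows from (3.7) and the spectral theorem.

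**Step 2. Reformulation of (2.3).** As $\zeta\to-1$ along $\mathbb T$, the function $|1-z|^2Z/W$ tends to a negative number. Hence (2.3) implies $M(-1)\le0$. This forces $\sum_kh_k=1$ and $h_k=0$ for odd $k$. From now on we regard $M$ as a multiplier in the variable $z$, with $M(1)=0$.

Write $u=e^{\mathrm i\psi}$. Then
$$Z=\frac{2\mathrm i\operatorname{Im}w}{|1-w|^2}\cdot\frac{\cos\psi}{\cos\psi+c},\qquad |1+v|=2|\cos\psi| .$$
Since $p_1p_2$ is odd, replacing $\zeta$ by $-\zeta$ fixes $z$ and changes the sign of $\cos\psi$. The factor $\cos\psi/(\cos\psi+c)$ is positive at both points if $|\cos\psi|>c$. It has opposite signs at them if $0<|\cos\psi|<c$. By continuity, (2.3) is therefore equivalent to the two conditions
$$\operatorname{Im}w\cdot\operatorname{Im}(M\overline W)\le0\quad\text{on }\mathbb T, \tag{3.8}$$
$$\operatorname{Im}(M\overline W)=0\quad\text{when }|1+v|\le2c. \tag{3.9}$$

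**Step 3. The support of a multiplier.** Suppose that $M$ is a multiplier with $M(1)=0$ which satisfies (3.8) and (3.9). At each $N$-th root of unity, $\operatorname{Im}w$ changes sign and $\Psi$ is real. Thus $M/M_*$ is real at all these points other than $z=1$.

Sum the coefficients of $M$ and $M_*$ over residue classes modulo $N$, and call the results $\widetilde M$ and $\widetilde M_*$. Both functions vanish at $z=1$, so the discrete Fourier transform gives
$$\widetilde M=\tilde\rho*\widetilde M_*$$
for a real even function $\tilde\rho$ on $\mathbb Z/N\mathbb Z$. By (3.5), $\widetilde M_*=\delta_0-\pi$, where $\pi$ is the probability distribution with generating function
$$2\gamma J+\varepsilon\sum_{i=1}^mg_i(1)z^i .$$
Its support lies in $[1,n_0]$ and contains $1$ and $n_0$, where $n_0=\deg_zJ<N/3$.

For $k\ne0$ we have $\widetilde M(k)\le0$, that is, $\tilde\rho(k)\le\sum_j\pi_j\tilde\rho(k-j)$. Let $\mathcal E$ be the set of maximizers of $\tilde\rho$ on $\{1,\dots,N-1\}$. It is invariant under $k\mapsto N-k$. If $k\in\mathcal E$ and $k>n_0$, then $k-1$ and $k-n_0$ belong to $\mathcal E$.

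Starting from an element at least $N/2$ and subtracting ones, we get $n_0\in\mathcal E$. Hence $N-n_0\in\mathcal E$, and then $[n_0,N-n_0]\subset\mathcal E$. Subtracting $n_0$ gives $[1,n_0]\subset\mathcal E$. So $\tilde\rho$ is constant off zero, and $\widetilde M$ is a multiple of $\widetilde M_*$.

As $h_k\ge0$, it follows that $h_k=0$ unless $k$ is congruent modulo $N$ to one of $0,1,\dots,m$ or to an exponent of $J$. The exponents of $J$ are
$$i+p_1l+p_1p_2s,\qquad 0\le i\le m+1,\quad 1\le l<p_2,\quad 0\le s\le6. \tag{3.10}$$

**Step 4. A multiplier yields a solution of (3.1).** By Step 3 we may write
$$M=\sum_{i=0}^{m+1}z^iM_i(t),\qquad M_*=\sum_{i=0}^{m+1}z^iM_{*,i}(t).$$
Fix $t\in\mathbb T$ with $|1+v|\le2c$, and consider the polynomials
$$U(s)=\sum_is^iM_i(t),\qquad U_*(s)=\Psi(v)\sum_is^iM_{*,i}(t).$$
By (3.9), the trigonometric polynomial $\operatorname{Im}(U\overline{U_*})$ vanishes at the $2m+3$ solutions of $s^{p_1}=t$. Its degree is at most $m+1$, so it vanishes identically. Moreover, $U_*=1+O(\varepsilon+\tau+c)$ on the closed disc. Thus $U/U_*$ is holomorphic there and real on the boundary, so it is constant. We obtain a function $\Phi$ such that
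$$M_i(t)=\Phi(t)M_{*,i}(t),\qquad 0\le i\le m+1. \tag{3.11}$$

Let $[\,\cdot\,]$ denote the average over the $p_2$ values of $t$ with a given $v$. Put
$$X(w)=\sum_{k\ne0}h_{kN}w^k,\qquad H_i(w)=\sum_kh_{i+kN}w^k\quad(1\le i\le m).$$
Averaging removes all the residue classes (3.10). Therefore
$$[M_0]=1-X,\qquad [M_i]=-H_i\ \ (1\le i\le m),\qquad [M_{m+1}]=0 .$$
Now average (3.11), using (3.5). The index $m+1$ gives $[\Phi Q]=0$. The index $0$ then gives $[\Phi E_0]=1-X$. The other indices give
$$H_i=\varepsilon\Big(g_i(1-X)+\sum_lK_{il}Y_l\Big) \tag{3.12}$$
for $w$ near $1$, where $Y_l=[\Phi E_l]$. By (L1), $Y_l=H_l/\varepsilon-g_l(1-X)$ there. We use this formula to define $Y_l$ on all of $\mathbb T$.

Summing (3.12) over $i$, we find that
$$\sum_iH_i+\varepsilon SX=\varepsilon S \tag{3.13}$$
near $w=1$. Every term on the left has nonnegative coefficients. By Lemma 2.3, the coefficients of $X$ and of all $H_i$ decay exponentially. Analytic continuation now extends (3.12) and (3.13) to all of $\mathbb T$.

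If $X(1)=1$, then (3.13) gives $H_i=0$ for all $i$, and hence $X\equiv1$. This is impossible because $X$ has no constant term. So $X(1)<1$, and $(1-X)^{-1}=\sum_{k\ge0}X^k$ has nonnegative summable coefficients. Dividing (3.12) by $\varepsilon(1-X)$ shows that $y_l=Y_l/(1-X)$ solves (3.1).

By (L2), no multiplier satisfies (2.3) when $j\in\mathcal K$. Lemma 2.5 proves (iii).

**Step 5. A solution of (3.1) yields a multiplier.** Let $j\notin\mathcal K$, and take $y$ from (L3). We construct one function satisfying (3.8) and another satisfying (3.9), and then patch them together.

*A global function.* Put
$$\beta(w)=\sum_{k\ne0}k^{-4}w^k-\beta_0-\beta_1w,$$
with real $\beta_0,\beta_1$ chosen so that $\beta(\pm1)=0$. The series is a polynomial in $\arg w\in[0,2\pi]$. Thus $\beta$ is of class $C^2$ and is smooth up to $w=1$ from each side. Define
$$M'=M_*-\varepsilon\beta(w)J-\varepsilon\sum_{i=1}^mz^i\sum_lK_{il}(w)y_l(w).$$

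*A local function.* For $v$ near $-1$, put
$$\rho_0=\frac1{\operatorname{Re}\Psi},\qquad \rho_l=\frac{y_l(w)}{\tau(1-w)\Psi}\ \ (1\le l\le d),$$
$$\rho_{d+1}=\frac{1-\rho_0\Psi}{\tau(1-w)\Psi},\qquad \rho_{d+2}=-\sum_{l=1}^{d+1}\rho_l .$$
Define
$$\rho=\rho_0+\sum_{l=1}^{d+2}\big(\rho_lt^{-l}+\overline{\rho_l}\,t^l\big),\qquad \Phi=\Psi\rho,\qquad M''=\Phi M_*=\rho W .$$
Since $\rho$ is real, $\operatorname{Im}(M''\overline W)=0$. Since $p_2=2d+5$, we have $[t^l\rho]=\rho_l$ and $[t^{p_2-l}\rho]=v\overline{\rho_l}$ for $1\le l\le d+2$. Hence
$$[\Phi Q]=0,\qquad[\Phi E_0]=1,\qquad[\Phi E_l]=y_l(w)\ \ (1\le l\le d). \tag{3.14}$$

Write $v=-e^{\mathrm i\theta}$. By (L3) and (3.6), both $y_l(w)$ and $1-\rho_0\Psi$ vanish to order $7$ at $\theta=0$. So $\Phi-1$ is analytic in $\theta$ on each branch of $t$, and it vanishes to order $6$.

*Patching.* By (3.14), $[M''_i]=[M'_i]$ for $0\le i\le m+1$. Therefore
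$$M''-M'=\sum_{i=0}^{m+1}\sum_{l=1}^{p_2-1}z^it^lf_{il}(v),$$
with no terms for $l=0$. The functions $f_{il}$ are of class $C^4$ and satisfy $f_{il}(\bar v)=\overline{f_{il}(v)}$. Their derivatives of order $k\le4$ are $O(|\theta|^{6-k})$, with constants independent of $c$.

Let $\chi$ be an even smooth cutoff at scale $c$, with values in $[0,1]$, equal to $1$ for $|1+v|\le2c$ and to $0$ for $|1+v|\ge4c$. Define $\tilde f_{il}$ near $w=1$ by
$$\tilde f_{il}(v^{24})=\chi(v)f_{il}(v)\qquad(|1+v|<1/100),$$
and extend it by zero. Its $C^4$ norm is $O(c^2)$. So its Fourier coefficients are real and of size $O(c^2(1+|k|)^{-4})$. It vanishes at $w=\pm1$. Put
$$M=M'+\sum_{i,l}z^it^l\tilde f_{il}(w).$$
For $|1+v|<1/100$ we have
$$M=(1-\chi)M'+\chi M''. \tag{3.15}$$
In particular, (3.9) holds.

*The function $M$ is a multiplier.* Outside the residue classes (3.10), its terms are exactly
$$1-\varepsilon\sum_{i=1}^mz^i\Big(g_i+\sum_lK_{il}y_l\Big),$$
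and these have the required signs by (3.1).

Now consider an exponent (3.10) shifted by $kN$. The function $(\gamma(1+w)+\varepsilon\beta(w))J$ contributes at least $\varepsilon(1+|k|)^{-4}$ to this coefficient of $-M$. The terms containing $\tau$ in (3.5) contribute $O(\tau2^{-|k|})$, and the patch contributes $O(c^2(1+|k|)^{-4})$. The total is positive when $\tau$ and then $c$ are small. Finally, $M(1)=0$, so the coefficients $h_k$ sum to one.

*The function $M$ satisfies (3.8).* By (3.6), a function $M_*+\Delta$ satisfies (3.8) wherever
$$\Big|\frac{\Delta}{M_*}\Big|\le\frac12,\qquad \Big|\operatorname{Im}\frac{\Delta}{M_*}\Big|\le\frac\sigma4\,|\operatorname{Im}w|\,|1+v|^6 . \tag{3.16}$$

First let $|1+v|<1/100$. There $|M_*|$ is bounded below, $|\operatorname{Im}w|$ is comparable to $|1+v|$, and $M'-M_*=O(\varepsilon|1+v|^7)$. Thus $M'$ satisfies (3.8) there when $\varepsilon$ is small compared with $\sigma$. By (3.15), so does $M$.

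On the rest of the circle take $\Delta=M-M_*$. This function vanishes wherever $w=\pm1$, and $\|\Delta\|_{C^2(\mathbb T)}=O(\varepsilon)$ once $c$ is small. The only zero of $M_*$ on $\mathbb T$ is the simple zero $z=1$, so $\|\Delta/M_*\|_{C^1(\mathbb T)}=O(\varepsilon)$. The imaginary part of $\Delta/M_*$ vanishes wherever $w=\pm1$; at $z=1$ this follows from conjugation symmetry. Hence it is $O(\varepsilon|\operatorname{Im}w|)$. This gives (3.16) for $|1+v|\ge1/100$.

**Step 6. Convergence.** By Steps 2 and 5, the multiplier $M(\zeta^2)$ satisfies (2.3) when $j\notin\mathcal K$. By (3.7), $P+R$ has no zero in the closed disc. For $0<q<1$,
$$G_q=\frac{4qR\overline P}{|P+R|^2}+(1-q)(1+q|\Gamma|^2),$$
and so $\operatorname{Re}(MG_q)\ge(1-q)\operatorname{Re}M$.

In the variable $z$, two consecutive coefficients $h_k$ are positive. Hence $\operatorname{Re}M$ vanishes only at $\zeta=\pm1$. At these points $\Gamma=1$ and $G_q=1-q^2>0$. For small $\delta>0$, the multiplier $(M+\delta)/(1+\delta)$ therefore satisfies the hypothesis of Lemma 2.4. As $q<1$ is arbitrary, (ii) follows.

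For the last assertion of the theorem, take $\mathcal K$ nonrecursive. □

**Corollary 3.3.** *Take the family of Theorem 3.2 for a nonrecursive $\mathcal K$.*

*(i) For $j\in\mathcal K$, the least period of a nonconstant periodic orbit, over all admissible triples, is not bounded by any computable function of $j$.*

*(ii) Every sound recursively axiomatized theory fails to prove universal convergence for infinitely many universally convergent members of the family.*

*Proof.* By the interpolation theorem of [18], the existence of a nonconstant orbit of period $\ell$ is a first-order statement over the reals about $2\ell$ vectors in $\mathbb R^{2\ell}$. It is decidable by Tarski's theorem. A computable bound would therefore decide $\mathcal K$. If (ii) failed, a search through proofs would enumerate the complement of $\mathcal K$ up to a finite set, which is impossible. □

## 4. Applications

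We first consider the resolvent of the mixed equilibrium problem in [9]. For the zero bifunction and $C=H$, it is the proximal mapping
$$\operatorname{prox}_\varphi x=\operatorname*{argmin}_y\big\{\varphi(y)+\tfrac12\|y-x\|^2\big\},$$
with the resolvent parameter absorbed in $\varphi$.

**Theorem 4.1.** *No algorithm decides, given rationals $c_i,d_i$ with $\sum_i(c_i+d_i)=1$, whether*
$$x_n=\sum_{i=1}^rc_ix_{n-i}+\sum_{i=1}^rd_i\operatorname{prox}_\varphi x_{n-i} \tag{4.1}$$
*converges to the minimizer of $\varphi$ for every real Hilbert space, every strongly convex $\varphi$ with Lipschitz gradient, and all starting points.*

*Proof.* Put $c_i=a_i-2b_i$ and $d_i=2b_i$. Then (4.1) is (1.1) with $\lambda=1$ and $A=2(I-\operatorname{prox}_\varphi)$.

If $\varphi$ has strong convexity constant $\mu$ and an $L$-Lipschitz gradient, then $A$ is the gradient of twice its Moreau envelope. The corresponding constants are $2\mu/(1+\mu)>0$ and $2L/(1+L)<2$, so the triple is admissible.

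Conversely, let $f$ be as in (2.4), and put $g=\frac12(\|\cdot\|^2-f)$. This function is $\frac{1-q}2$-strongly convex with a $\frac{1+q}2$-Lipschitz gradient. Therefore $\varphi=g^*-\frac12\|\cdot\|^2$ is strongly convex with Lipschitz gradient, and $\operatorname{prox}_\varphi=\nabla g=I-\frac12\nabla f$. Now apply Theorem 3.2. □

Next, consider the feedback system $x=e+\Gamma Tx$ with a scalar transfer function $\Gamma$. The Zames–Falb test for slopes in $[-q,q]$ asks for a multiplier with $\operatorname{Re}(MG_q)>0$ on $\mathbb T$.

**Theorem 4.2.** *No algorithm decides, given a stable strictly causal $\Gamma\in\mathbb Q(\zeta)$, whether the Zames–Falb test succeeds for every $q\in(0,1)$. This remains true under the promise that every linear feedback with slope in $(-1,1)$ is stable and that the slope $1$ is not.*

*Proof.* Use the family of Theorem 3.2. The promise follows from (3.7) and $\Gamma(1)=1$. If $j\notin\mathcal K$, the test succeeds for all $q<1$ by Step 6. If $j\in\mathcal K$, then by Lemma 2.4 it fails for the value of $q$ at which the periodic orbit occurs. □

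**Remark 4.3.** The gradient assumption is essential for Theorem 3.2. Suppose that $A$ ranges over all strongly monotone, inverse-strongly monotone mappings, with $\lambda\in(0,2\alpha)$. Then (1.1) always converges to the zero of $A$ if and only if $(P+R)-s(R-P)$ has no zero in the closed disc for every complex $|s|<1$.

Necessity follows by taking $T$ to be multiplication by $s$ on $\mathbb C=\mathbb R^2$. The condition gives $\|\Gamma\|_\infty\le1$, so sufficiency is the classical small gain argument. This condition is decidable.
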